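# A Short Proof of the Stackelberg Cost Formula for Parallel Networks with Horizontal Queues

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider Stackelberg routing on parallel links with horizontal queues and distinct, constant free-flow latencies. A leader routes a fraction $\alpha\in[0,1)$ of a demand that admits a Nash equilibrium, and the followers settle in the cheapest equilibrium available. Jebbari, Krichene, Reilly and Bayen proved that the optimal cost is a non-increasing step function of $\alpha$, and they determined its values and its jumps.**

**We give a short, self-contained proof of their theorem. The equilibrium condition is relaxed to a common lower bound on the link latencies, and the relaxed problem has a unique solution, obtained by filling the links in order. This one fact gives the cost formula and the strictness of every jump. It also gives the best Nash equilibrium and the optimality of the non-compliant first strategy, which the original proof takes from earlier papers.**

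## I. Introduction

### A. Motivation and related work

When the users of a network each take a fastest route, the resulting Nash (or Wardrop) equilibrium [11] need not minimize the total travel time. Stackelberg routing [9] reduces this loss by letting a leader route a fraction $\alpha$ of the demand, called the *compliance rate*. Sharma and Williamson [10] asked how large $\alpha$ must be before the leader gains anything, and called this value the *Stackelberg threshold*.

Krichene, Reilly, Amin and Bayen [5], [6], [7] studied parallel networks with horizontal queues, where congestion raises the latency of a link and lowers its flow. They characterized the best Nash equilibrium and proved that the *non-compliant first* (NCF) strategy is optimal. Using both results, Jebbari, Krichene, Reilly and Bayen [4, Theorem 1] determined the optimal cost as a function of $\alpha$. Their proof follows the supports of two flows as $\alpha$ varies, and then compares two equilibria over four ranges of links. Later work [1], [2], [8] describes optimal equilibria in related models with two vehicle types. We know of no other proof of the theorem of [4].

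In this article we prove that theorem directly from the model, under the same assumptions. The argument has three steps.

1. The amount of selfish flow forces a lower bound, or *floor*, on the latency of every link.
2. Among all assignments that respect this floor, filling the links in order is the unique cheapest one, and the leader can induce it.
3. Raising the floor shrinks the set of assignments and excludes the previous minimizer, so the cost strictly increases.

Several ingredients are not new. The model, the NCF strategy and the shape of the optimal assignment come from [5], [6], [7]. So does the idea of comparing an arbitrary strategy with NCF through link-by-link bounds on flows and latencies. Lemma 2 is the classical greedy argument for the continuous knapsack problem [3], and its device of subtracting the latency of the last used link also appears in [4]. Our contribution is to apply these ideas to a relaxed problem with no equilibrium constraint. A single comparison then replaces the separate arguments for best Nash equilibria, for optimal strategies and for the dependence on $\alpha$.

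### B. Organization of the article

Section II gives the model and the notation. Section III solves the relaxed problem. The theorem is proved in Section IV, and the threshold is deduced in Section V. Section VI contains an example, and Section VII compares the proof with the original one.

## II. Definitions

### A. Routing game with horizontal queues

There are $N$ parallel links. Link $n$ has a capacity $x_n^{\max}>0$, a flow $x_n$, and a state $m_n$, equal to $0$ in free-flow and to $1$ in congestion. Its latency $\ell_n(x_n,m_n)$ belongs to the class HQSF (horizontal queues, single-valued in free-flow):

1) $\ell_n(\cdot,0)$ equals a constant $a_n$ on $[0,x_n^{\max}]$.
2) $\ell_n(\cdot,1)$ is a decreasing bijection from $(0,x_n^{\max})$ onto $(a_n,+\infty)$.

As in [4], we assume $a_1<\dots<a_N$.

An *assignment of demand $d$* is a pair $(\boldsymbol x,\boldsymbol m)$ such that $\sum_n x_n=d$ and each $x_n$ lies in the domain of $\ell_n(\cdot,m_n)$. In particular, a congested link has positive flow. The cost of the assignment is
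$$C(\boldsymbol x,\boldsymbol m)=\sum_{n=1}^N x_n\,\ell_n(x_n,m_n).$$

*Definition 1: Nash equilibria*
An assignment is a Nash equilibrium if every link with positive flow has minimal latency among the $N$ links. A *best* Nash equilibrium is one of least cost for its demand.

*Definition 2: Reduced capacities*
For $n<k$, let $\hat x_n(k)=\ell_n(\cdot,1)^{-1}(a_k)$. Set
$$u_n(k)=\begin{cases}\hat x_n(k)&\text{if } n<k,\\ x_n^{\max}&\text{if } n\ge k,\end{cases}\qquad R(k)=\sum_{n\le k}u_n(k),\qquad r^{\rm NE}(k)=\max_{i\le k}R(i),$$
with $R(0)=r^{\rm NE}(0)=0$. By assumption 2), $u_n(k)$ is non-increasing in $k$.

For $0<d\le r^{\rm NE}(N)$, define the non-decreasing function
$$\kappa(d)=\min\{k: d\le R(k)\}.$$
Let $1=k_1<\dots<k_c$ be the indices at which $r^{\rm NE}$ strictly increases, and let $k_0=0$. A sequence and its running maximum first reach $d$ at the same index, so
$$\kappa(d)=k_j\iff r^{\rm NE}(k_{j-1})<d\le r^{\rm NE}(k_j).\tag{1}$$

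### B. Stackelberg routing game

Fix a total demand $r$ with $0<r\le r^{\rm NE}(N)$. This is the condition for a Nash equilibrium to exist (see Remark 1), which [4] also requires.

Let $\alpha\in[0,1)$. A *strategy* is a vector $\boldsymbol s\ge0$ with sum $\alpha r$. A *response* to $\boldsymbol s$ is a pair $(\boldsymbol t,\boldsymbol m)$, with $\boldsymbol t\ge 0$, such that $(\boldsymbol s+\boldsymbol t,\boldsymbol m)$ is an assignment of demand $r$ in which every link with $t_n>0$ has minimal latency. We call this assignment an *outcome*. Nash equilibria are the case $\boldsymbol s=0$.

Following [4], the followers play a best equilibrium, that is, a response whose outcome has least cost. This outcome is *induced* by $\boldsymbol s$. A strategy is *optimal* if it minimizes the induced cost among the strategies that induce an outcome.

*Definition 3: The NCF strategy*
Take the best Nash equilibrium of demand $(1-\alpha)r$, and let $k$ be its last used link. The NCF strategy adds the flow $\alpha r$ by bringing links $k,k+1,\dots$ up to capacity, in this order, until that flow runs out. Its induced cost is denoted by $C_{\rm NCF}(\alpha)$.

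Proposition 1 will show that this strategy is well defined and optimal.

## III. Assignments with a latency floor

We say that an assignment *has floor $a_k$* if every link, used or not, has latency at least $a_k$. In such an assignment, each link $n<k$ is congested, because $a_n<a_k$. Its flow is therefore at most $\hat x_n(k)$. Hence floor $a_k$ implies
$$x_n\le u_n(k)\quad\text{and}\quad \ell_n(x_n,m_n)\ge\max(a_n,a_k)\qquad\text{for all } n.\tag{2}$$

### A. The floor forced by the followers

*Lemma 1:* Every Nash equilibrium or outcome in which the selfish flow totals $d>0$ has floor $a_{\kappa(d)}$.

*Proof:* Let $k$ be the last link that carries selfish flow. Its latency is minimal and is at least $a_k$, so the assignment has floor $a_k$. By (2), $d\le\sum_{n\le k}x_n\le R(k)$. Thus $k\ge\kappa(d)$. ∎

### B. The cheapest assignment with a given floor

Let $0<d\le r^{\rm NE}(N)$ and $1\le k\le\kappa(d)$. Pour the demand $d$ into links $1,2,\dots$ in order, moving on from link $n$ when it holds $u_n(k)$. Since each $u_n$ is non-increasing,
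$$\sum_{n<k}u_n(k)\le R(k-1)<d\le R(\kappa(d))\le\sum_{n\le\kappa(d)}u_n(k).$$
So the whole demand is placed, and the last link $l$ that receives flow satisfies
$$k\le l\le\kappa(d).\tag{3}$$

*Definition 4: Filling*
The filling $F(k,d)$ is the assignment with these flows in which the links $n<k$ are congested and the others are in free-flow.

By (3), each link $n<k$ carries exactly $\hat x_n(k)$. Thus every link $n$ has latency $\max(a_n,a_k)$ in $F(k,d)$, and $F(k,d)$ has floor $a_k$.

*Lemma 2:* For $k\le\kappa(d)$, the filling $F(k,d)$ is the unique cheapest assignment of demand $d$ with floor $a_k$.

*Proof:* Let $g_n$ and $b_n=\max(a_n,a_k)$ be the flows and latencies of $F(k,d)$. Let $(\boldsymbol x,\boldsymbol m)$ have demand $d$, floor $a_k$ and latencies $L_n$. Since $\sum_n(x_n-g_n)=0$,
$$C(\boldsymbol x,\boldsymbol m)-C(F(k,d))=\sum_n x_n(L_n-b_n)+\sum_n(x_n-g_n)(b_n-a_l).\tag{4}$$
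The terms of the first sum are non-negative by (2). So are those of the second sum: for $n<l$ we have $x_n\le u_n(k)=g_n$ and $b_n\le a_l$, for $n=l$ we have $b_n=a_l$, and for $n>l$ we have $g_n=0$ and $b_n>a_l$. Hence $F(k,d)$ has least cost.

If the costs are equal, every term vanishes. A congested link has $x_n>0$, so $b_n=L_n>a_n$, which means $n<k$. The congested links are therefore exactly the links $n<k$. They have latency $a_k$, so $x_n=g_n$ for $n<k$. For $n\ge k$ with $n\ne l$, we have $b_n=a_n\ne a_l$, so again $x_n=g_n$. Finally, $x_l=g_l$ because the demands agree. ∎

## IV. The optimal Stackelberg cost

We first show that the leader can induce the solution of the relaxed problem.

*Proposition 1: Optimal outcomes are fillings*
Let $\alpha\in[0,1)$, $d=(1-\alpha)r$ and $k=\kappa(d)$. Then $F(k,d)$ is the unique best Nash equilibrium of demand $d$, and its last used link is $k$. The NCF strategy is optimal and induces $F(k,r)$.

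*Proof:* Both fillings exist, since $k=\kappa(d)\le\kappa(r)$. Write $F(k,d)=(\boldsymbol t,\boldsymbol m)$. By (3), its last used link is $k$. Pouring a further amount $\alpha r$ gives $F(k,r)=(\boldsymbol s+\boldsymbol t,\boldsymbol m)$ for a strategy $\boldsymbol s$. In both fillings, links $1,\dots,k$ have the minimal latency $a_k$. Hence $(\boldsymbol t,\boldsymbol m)$ is both a Nash equilibrium and a response to $\boldsymbol s$.

By Lemma 1, all Nash equilibria of demand $d$, and all outcomes of all strategies, have floor $a_k$. Lemma 2 with demand $d$ shows that $F(k,d)$ is the unique best Nash equilibrium, so $\boldsymbol s$ is the NCF strategy. Lemma 2 with demand $r$ shows that $F(k,r)$ is the unique cheapest outcome over all strategies. So $\boldsymbol s$ induces it and is optimal. ∎

*Remark 1:* The proof of Lemma 1 shows that a Nash equilibrium of demand $d>0$ requires $d\le r^{\rm NE}(N)$. Proposition 1 with $\alpha=0$ gives the converse.

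Define $j_0$ by $k_{j_0}=\kappa(r)$, which is the last link used by the best Nash equilibrium of demand $r$. For $1\le j\le j_0$, let
$$I_j=\left[1-\frac{r^{\rm NE}(k_j)}{r},\;1-\frac{r^{\rm NE}(k_{j-1})}{r}\right)\cap[0,1).$$
By (1), the intervals $I_{j_0},\dots,I_1$ are non-empty and partition $[0,1)$ from left to right. Let $l_j$ be the last used link of $F(k_j,r)$.

*Theorem 1: Optimal Stackelberg cost (Jebbari, Krichene, Reilly and Bayen [4])*
Consider a parallel network with HQSF latencies, $a_1<\dots<a_N$, and demand $0<r\le r^{\rm NE}(N)$. The optimal Stackelberg cost equals $C_{\rm NCF}(\alpha)$. It is non-increasing and piecewise constant on $[0,1)$, and its discontinuities are exactly the points $1-r^{\rm NE}(k_j)/r$ with $1\le j<j_0$. For $\alpha\in I_j$, the last used link of the optimal outcome is $l_j$, and the cost is
$$C_j=a_{k_j}\sum_{n=1}^{k_j-1}\hat x_n(k_j)+\sum_{n=k_j}^{l_j-1}a_nx_n^{\max}+a_{l_j}\left[r-\sum_{n=1}^{k_j-1}\hat x_n(k_j)-\sum_{n=k_j}^{l_j-1}x_n^{\max}\right].\tag{5}$$

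*Proof:* If $\alpha\in I_j$, then $\kappa((1-\alpha)r)=k_j$ by (1). By Proposition 1, the NCF strategy is optimal and induces $F(k_j,r)$. Summing flow times latency over the links of this filling gives (5).

Now let $1\le j<j_0$. The filling $F(k_{j+1},r)$ has floor $a_{k_{j+1}}$, so it also has floor $a_{k_j}$. It differs from $F(k_j,r)$, because link $k_j$ is congested in one and not in the other. By the uniqueness in Lemma 2, $C_{j+1}>C_j$. The cost therefore drops strictly at the point $1-r^{\rm NE}(k_j)/r$, where $I_{j+1}$ ends and $I_j$ begins. ∎

## V. Stackelberg threshold

The threshold formula of [4, Proposition 6] follows at once.

*Corollary 1:* Under the assumptions of Theorem 1, if $r>x_1^{\max}$, the least $\alpha$ with $C_{\rm NCF}(\alpha)<C_{\rm NCF}(0)$ is
$$\alpha^\star=1-\frac{r^{\rm NE}(k_{j_0-1})}{r}.$$
If $r\le x_1^{\max}$, the cost does not depend on $\alpha$.

*Proof:* Since $R(1)=x_1^{\max}$, we have $j_0\ge2$ exactly when $r>x_1^{\max}$. In that case $\alpha^\star$ is the leftmost discontinuity in Theorem 1. Otherwise $I_1=[0,1)$. ∎

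## VI. Numerical example

Take four links with free-flow latencies $(1,2,3,4)$, capacities $(24,6,16,24)$ and congested latencies $\ell_n(x,1)=a_nx_n^{\max}/x$. Then $R$ takes the values $24,18,28,45$, so $(k_1,k_2,k_3)=(1,3,4)$. For $r=40$, the optimal outcomes are the following fillings.

| Compliance rate | Floor | Flows | Latencies | Cost |
|---|---|---|---|---|
| $[0,\,0.3)$ | $a_4$ | $(6,3,12,19)$ | $(4,4,4,4)$ | $160$ |
| $[0.3,\,0.4)$ | $a_3$ | $(8,4,16,12)$ | $(3,3,3,4)$ | $132$ |
| $[0.4,\,1)$ | $a_1$ | $(24,6,10,0)$ | $(1,2,3,4)$ | $66$ |

The threshold is $0.3$. Link $2$ produces no jump, because $R(2)<R(1)$.

## VII. Discussion and concluding remarks

The proof in [4] rests on the characterization of best Nash equilibria [6] and on the optimality of NCF [5]. It then uses five propositions and two lemmas before a final link-by-link comparison establishes that the jumps are strict.

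Here no earlier result is assumed, and the only cost estimate is the identity (4). Through Lemma 2 it is used three times: to find the best Nash equilibrium, to find the optimal outcome, and to separate the costs of two floors. The supports need no separate study, since $\alpha$ enters the optimal outcome $F(\kappa((1-\alpha)r),r)$ only through one integer.

Like the original, the argument is specific to parallel links. The convention that followers play a best equilibrium is needed only to attain the value (5). By Lemmas 1 and 2, that value is a lower bound on the cost whichever response they choose.
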